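# Oracle selection of a growing number of weak latent variables for multiple mixed-outcome models

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Latent variable models describe the dependence among continuous and ordinal outcomes, and their latent structure usually has to be selected from the data. The oracle theory available for this problem assumes fixed dimensions, and its regularity condition fails when a candidate variance is zero. We let the number of outcomes $p$ and the number of active latent variables $r$ grow with the sample size $n$. The model is normal, the covariate dimension is fixed, and the underlying covariance matrix has bounded eigenvalues. Under identifiability and minimum-signal conditions, we construct an estimator that selects the correct structure and attains the oracle information bound for every linear contrast when $p(r+1)=o(n)$. Under an explicit incoherence condition, and with no manifest variables, a second estimator selects the correct structure and is root-$n$ normal in each coordinate when only $p=o(n)$. The selected model may then have many more parameters than observations. Lower bounds show that the first condition is necessary for uniform Euclidean consistency, and that uniform root-$n$ estimation is impossible when $p/n\to\infty$.

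Key words: asymptotic efficiency, bias correction, latent variable model, mixed outcomes, oracle property

## 1 Introduction

Surveys and clinical studies record many outcomes on each subject, some continuous and some ordinal. A latent variable model (LVM) explains their dependence through unobserved traits, which may in turn depend on covariates. The analyst must decide which traits are present and which covariates drive them. Zhou *et al.* (2014) did this with the SCAD penalty of Fan & Li (2001), and stated root-$n$ consistency, sparsity and asymptotic normality for a local maximizer. Their theory has two limitations. All dimensions are fixed, and a Hessian matrix of the full model must be negative definite. We show in Section 4 that the second requirement fails as soon as one candidate has zero variance.

Later work has treated singularity and dimension separately. In fixed dimension, Yoshida & Yoshida (2023) studied penalized estimation without identifiability, and Nguyen & Hirose (2026) proved consistency of BIC in factor analysis. For many outcomes, Chen & Li (2022) selected the number of factors, and Cui & Xu (2026) obtained efficient marginal likelihood inference for a fixed, known number of pervasive factors. Huang & Gu (2026) allow weaker signals, provided that individual factor scores can still be recovered. These results do not give inference with many factors of bounded strength, whose scores cannot be recovered.

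General theory for a model with $D$ parameters does not fill this gap. The oracle theorem of Fan & Peng (2004) assumes $D^5=o(n)$, and the jackknife theory of Lin *et al.* (2024) assumes $D^{3/2}=o(n)$. Higher-order corrections (Robins *et al.*, 2008) reach dimension $n^{a}$ with $a<1$ (Koltchinskii & Li, 2023), and come within logarithmic factors of $n$ for precision matrices and projection parameters (Chang & Kuchibhotla, 2026). For a principal component of fully observed normal data, Koltchinskii *et al.* (2020) reach effective rank $o(n)$.

We propose new estimators for the model of Zhou *et al.* (2014), with up to $p$ candidate latent variables. We assume a bounded spectrum, a fixed number of covariates, a minimum signal size and stable identifiability of the simplest representation. If $p(r+1)=o(n)$, the first estimator has the oracle property and is fully efficient. If the loadings are incoherent and every active variable has positive variance, the second estimator is sparse and coordinatewise root-$n$ normal for $p=o(n)$. This allows $r=p/8$ and $D$ of order $p^2$. Neither condition loses a logarithm, and we give a lower bound for each.

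Our bias correction is the Taylor $U$-statistic of logarithmic order used by Chang & Kuchibhotla (2026), and our use of separate subsamples follows Newey & Robins (2018). We add two ingredients. The first is a variance bound for that statistic with no logarithmic loss, obtained from a complex normal representation. The second concerns mixed outcomes: the likelihood ratio and the map from moments to latent correlations are holomorphic on neighborhoods whose radii do not shrink with $p$.

Section 2 describes the model and Section 3 defines the estimators. The results are stated in Section 4 and their limits are discussed in Section 5. Conditions and proofs are in the Appendix.

## 2 General latent variable model

We observe independent copies $O_1,\dots,O_n$ of $O=(Y,V)$. Here $Y$ holds $p$ outcomes and $V=(X',Z')'$ holds nonconstant covariates. The underlying vector $U$ satisfies

$$U=\beta X+\alpha\xi+\varepsilon,\qquad \xi=\gamma Z+e. \tag{2.1}$$

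The vectors $V$, $e\sim N(0,\Sigma_e)$ and $\varepsilon\sim N(0,\Sigma_\varepsilon)$ are independent, with $\Sigma_e=\mathrm{diag}(\lambda_j)$ and $\Sigma_\varepsilon=\mathrm{diag}(\psi_j)$. A continuous outcome is $Y_j=b_j+U_j$. An ordinal outcome equals $l\in\{1,\dots,d_j\}$ when $c_{j,l-1}<U_j\le c_{j,l}$, where $c_{j,0}=-\infty$, $c_{j,d_j}=\infty$ and $\psi_j=1$.

There are $q\le p$ candidate latent variables, and $\alpha$ is lower triangular with unit diagonal. We take $\alpha$ to be $p\times p$ and put $\lambda_j=0$ and $\gamma_j=0$ for $j>q$, where $\gamma_j$ is row $j$ of $\gamma$. Variable $j$ is *active* if $\lambda_j>0$ or $\gamma_j\neq0$. It is *manifest* if it is active and $\lambda_j=0$. The loadings of an inactive variable do not affect the law, so we set that column of $\alpha$ to the $j$th unit vector $1_j$.

Let $\theta$ collect all the finite parameters. Its *pattern* consists of $J=\{j:\lambda_j>0\}$, the active set $\mathcal A$, and $\mathcal G=\{(j,k):\gamma_{jk}\ne0\}$. Its *complexity* is $(|J|,|\mathcal A|,|\mathcal G|)$, ordered lexicographically. We write $\theta_{(1)}$ for the coordinates left free by a pattern. For a known constant $\kappa>1$, the parameter space $\mathcal T$ is defined by

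$$\|\theta\|_\infty,\ \|\alpha\|_{op},\ \|\alpha^{-1}\|_{op},\ \|\gamma\|_{op}<\kappa,\qquad \psi_j>1/\kappa,\qquad c_{j,l}-c_{j,l-1}>1/\kappa. \tag{2.2}$$

In particular, the $d_j$ are bounded.

Put $\Gamma=\alpha\gamma$, $B=(\beta,\Gamma)$, $L=\alpha\Sigma_e\alpha'$ and $\Sigma=L+\Sigma_\varepsilon$. Let $\sigma_j^2=\Sigma_{jj}$, $\Xi=\mathrm{diag}(\sigma_j)$ and $A=\Xi^{-1}L\Xi^{-1}$. The law of $Y$ given $V$ depends only on the *reduced form* $\eta(\theta)=(a,\rho)$. Here $\rho=\mathrm{off}(A)$ is $A$ with its diagonal set to zero. With $B_j'$ denoting row $j$ of $B$, the marginal parameters are

$$a_j=(B_j,b_j,\sigma_j)\ \ \text{(continuous)},\qquad a_j=(\zeta_j,t_{j1},\dots,t_{j,d_j-1})=(B_j,c_{j,1},\dots,c_{j,d_j-1})/\sigma_j\ \ \text{(ordinal)}.$$

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. For a matrix, $\|\cdot\|_{(k)}^2$ is the sum of its $k$ largest squared singular values, and $\|\eta\|_{(k)}^2=\|a\|^2+\|\rho\|_{(k)}^2$. Thus $\|\cdot\|_{(k)}\le\min(\|\cdot\|,\ k^{1/2}\|\cdot\|_{(1)})$.

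## 3 Selection and estimation

Take $n=3N$, discarding at most two observations. Split the sample into three equal folds with empirical measures $\mathbb P_1,\mathbb P_2,\mathbb P_3$. If a quantity below is undefined, set it arbitrarily; this has vanishing probability.

### 3.1. Estimation of the reduced form

Let $m_j(a_j,v)=E(Y_j\mid V=v)$, which is $b_j+B_j'v$ or $d_j-\sum_l\Phi(t_{jl}-\zeta_j'v)$. Put $R_j=Y_j-m_j(a_j,V)$. Let $g_j=\sigma_j$ for a continuous outcome and $g_j=\sum_l\phi(t_{jl}-\zeta_j'v)$ for an ordinal one. By the identity of Plackett (1954), the conditional covariance of $Y_j$ and $Y_k$, $j\neq k$, is

$$\mathcal K_{jk}(\eta,v)=\int_0^{\rho_{jk}}g_{jk}(a_j,a_k,z,v)\,dz .$$

Here $g_{jk}=g_jg_k$ if either outcome is continuous. Otherwise $g_{jk}=\sum_{l,l'}\phi_2(t_{jl}-\zeta_j'v,\,t_{kl'}-\zeta_k'v;z)$, where $\phi_2$ is the standard bivariate normal density with correlation $z$. Set $\mathcal K_{jj}=0$.

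Define $M(O;\eta)=(M_1,M_2)$ by $M_2=\mathrm{off}(RR')-\mathcal K(\eta,V)$ and

$$M_{1j}=(R_jV',\,R_j,\,R_j^2-\sigma_j^2)'\quad\text{or}\quad M_{1j}=\sum_{l<d_j}\{I(Y_j\le l)-\Phi(t_{jl}-\zeta_j'V)\}(-V',1_l')',$$

according to the type of outcome $j$. In the spirit of Muthén (1984), let $\tilde\eta$ solve

$$\mathbb P_1M(\cdot\,;\eta)=0. \tag{3.1}$$

When the sample covariance of $V$ is nonsingular, there is at most one real solution with $\sigma_j>0$ and $|\rho_{jk}|<1$. Indeed, the regression equations are gradients of strictly concave functions, and $\mathcal K_{jk}$ is strictly increasing in $\rho_{jk}$.

### 3.2. Selection of latent variables

For a tuning parameter $\delta_n$, consider all $\theta\in\mathcal T$ with

$$\|\eta(\theta)-\tilde\eta\|_{(1)}\le\delta_n. \tag{3.2}$$

Keep those of least complexity. Among them, let $\tilde\theta$ minimize the left side of (3.2) to within $n^{-1/2}$. The selected model is the pattern of $\tilde\theta$.

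### 3.3. Removal of bias

For a signed measure $\mathbb Q$ near $\mathbb P_1$, let $\eta^{\mathbb Q}$ be the solution of $\mathbb QM(\cdot\,;\eta)=0$ that continues $\tilde\eta$. Let $K=\lceil\log N\rceil$. For $f$ analytic near $\tilde\eta$, define

$$\mathcal Df=f(\tilde\eta)+\sum_{k=1}^K\frac{(N-k)!}{N!}\sum_{i_1<\dots<i_k}\frac{\partial^kf(\eta^{\mathbb Q_z})}{\partial z_1\cdots\partial z_k}\Big|_{z=0},\qquad \mathbb Q_z=\mathbb P_1+\sum_{l=1}^kz_l(\delta_{O_{i_l}}-\mathbb P_1). \tag{3.3}$$

The indices run over the second fold, and $\delta_O$ is a point mass.

### 3.4. Estimation of the structural parameters

Both estimators below keep the selected pattern and update its free coordinates.

*The efficient estimator.* Let $S_\theta$ be the score for $\theta_{(1)}$, and let $I_\theta(v)=E_\theta(S_\theta S_\theta'\mid V=v)$. With $\tilde I=\mathbb P_3I_{\tilde\theta}$, put

$$G(\theta)=\theta_{(1)}+\tilde I^{-1}\mathbb P_3\{S_{\tilde\theta}-E_\theta(S_{\tilde\theta}\mid V)\}. \tag{3.4}$$

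The vector $G(\theta_0)$ would be an efficient estimator if it were observable, so we estimate it. Let $\dot\eta$ be the Jacobian of $\eta(\theta)$ in $\theta_{(1)}$. Let $\pi(\eta)$ be the solution nearest to $\tilde\theta$ of

$$\dot\eta(\tilde\theta)'\{\eta(\theta)-\eta\}=0. \tag{3.5}$$

The estimator $\hat\theta$ is the average of $\mathcal D(G\circ\pi)$ over the three cyclic rotations of the folds.

*The explicit estimator.* Suppose that no manifest variable is selected. For a symmetric matrix $Q$, let $\mathcal R(Q)$ be its spectral decomposition with the $|J|$ leading terms deleted. Given $\eta$, let $\tau$ solve the principal-factor equation

$$\mathrm{diag}\,\mathcal R\{\rho+\mathrm{diag}(\tau)\}=0, \tag{3.6}$$

choosing the solution nearest to $\mathrm{diag}\,A(\tilde\theta)$ in maximum norm. This is the diagonal imputation studied by Zhang *et al.* (2022).

Set $\sigma_j=(1-\tau_j)^{-1/2}$ for ordinal outcomes. Together with $a$, this determines $\Xi$, $B$, the intercepts and the thresholds. Put $\psi_j=\sigma_j^2(1-\tau_j)$ and $L=\Xi\{\rho+\mathrm{diag}(\tau)\}\Xi$. For $j\in J$, $k>j$ and $E=\{i\in J:i<j\}$, put

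$$\lambda_j=L_{jj}-L_{jE}L_{EE}^{-1}L_{Ej},\qquad \alpha_{kj}=\frac{L_{kj}-L_{kE}L_{EE}^{-1}L_{Ej}}{\lambda_j},\qquad \gamma_j=\Gamma_j-L_{jE}L_{EE}^{-1}\Gamma_E . \tag{3.7}$$

Call the resulting vector of free coordinates $\Theta(\eta)$. The estimator $\check\theta$ is the average of $\mathcal D\Theta$ over the three rotations.

## 4 Large sample properties

The subscript 0 marks true values. The quantities $p$, $q$, $\theta_0$ and the outcome types may depend on $n$. Let $r=|\mathcal A_0|$ and $s=p(r+1)$. The true pattern has $D=O(s)$ free parameters and information matrix $I_0=EI_{\theta_0}(V)$.

The conditions are listed in Appendix A.2. Condition 1 imposes the boundedness assumptions. Condition 2 places $\delta_n$ between $(p/n)^{1/2}$ and the smallest signal; for fixed $p$ and $\theta_0$ it reads $\delta_n\to0$ and $n^{1/2}\delta_n\to\infty$. Condition 3 is stable identifiability of the simplest representation. Condition 4 excludes manifest variables and bounds the leverages of the loadings, a requirement of the kind used by Saunderson *et al.* (2012).

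**Proposition 1** *Under condition 1, condition 3 holds in each of the following cases.*

*(a) $p$, $q$ and $\theta_0$ are fixed, $I_0$ is nonsingular, and no other parameter value of model (2.1) with equal or smaller complexity gives the same law.*

*(b) Condition 4 holds.*

**Theorem 1** *Under conditions 1–3, if $p/n\to0$, then $\tilde\theta$ has the true pattern with probability tending to one, and*

$$\|\tilde\theta-\theta_0\|_\infty=O_p\{(p/n)^{1/2}\},\qquad\|\tilde\theta-\theta_0\|=O_p\{(s/n)^{1/2}\}.$$

**Theorem 2** *Under conditions 1–3, the eigenvalues of $I_0$ are bounded away from zero and infinity. If also $p(r+1)/n\to0$, the following hold.*

*(a) Sparsity: with probability tending to one, the true pattern is selected and every zero $\lambda_{j0}$ and $\gamma_{jk0}$ is estimated by zero.*

*(b) Consistency: $\|\hat\theta-\theta_0\|=O_p\{(D/n)^{1/2}\}$.*

*(c) Efficiency: for any nonrandom unit vectors $u\in\mathbb R^D$,*

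$$u'(\hat\theta_{(1)}-\theta_{(1)0})=\frac1n\sum_{i=1}^nu'I_0^{-1}S_{\theta_0}(O_i)+O_p\Big(\frac{\sqrt s}{n}\Big),\qquad \frac{\sqrt n\,u'(\hat\theta_{(1)}-\theta_{(1)0})}{(u'I_0^{-1}u)^{1/2}}\to N(0,1).$$

*The limit is unchanged when $\tilde I$ replaces $I_0$.*

Theorem 2 adds to the result of Zhou *et al.* (2014) even for fixed $p$. They parametrize by $\sigma_{ej}=\lambda_j^{1/2}$. At $\sigma_{ej}=0$, the derivative of the log-likelihood in $\sigma_{ej}$ vanishes for all threshold values. The second derivative is twice the score for $\lambda_j$, which has mean zero. The matrix in their condition (1) therefore has a zero diagonal entry and is not negative definite. Proposition 1(a) needs nonsingularity only for the true pattern. In addition, the variance in (c) is the information bound of the oracle model, thresholds included.

The next result allows more parameters than observations.

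**Theorem 3** *Under conditions 1, 2 and 4, if $p/n\to0$, then $\check\theta$ has the sparsity property of Theorem 2(a). For any nonrandom choice of a free coordinate $i$, there is a mean-zero function $\varphi$ such that*

$$\check\theta_i-\theta_{i0}=\frac1n\sum_{l=1}^n\varphi(O_l)+O_p\Big(\frac{\sqrt p}{n}\Big),\qquad \frac{\sqrt n(\check\theta_i-\theta_{i0})}{(E\varphi^2)^{1/2}}\to N(0,1).$$

*The variance $E\varphi^2$ is bounded away from zero and infinity. It is consistently estimated by the sample variance of the $N$ first derivatives in (3.3) for $f=\Theta_i$.*

For example, divide the outcomes into groups of eight, with one latent variable per group, unit loadings and unit variances. Condition 4 holds, $r=p/8$ and $D\sim p^2/16$. With $p=n^{0.9}$, Theorem 3 gives root-$n$ inference after selecting a model with about $n^{1.8}/16$ free parameters.

For the lower bounds, take $q=p$ and any outcome types with boundedly many categories, and let $\kappa$ be sufficiently large. Let $\mathcal C(p,r)$ contain the parameters that satisfy conditions 1 and 4, have $r$ active variables and have $\gamma=0$.

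**Theorem 4** *There is a constant $c>0$ such that every estimator $\bar\theta$ satisfies the following.*

*(a) If $p\ge32(r+1)$, then $\ \sup_{\mathcal C(p,r)}\Pr_\theta\big[\|\bar\theta-\theta\|\ge c\min\{1,(s/n)^{1/2}\}\big]\ge1/4$.*

*(b) For all sufficiently large $p$, $\ \sup_{\mathcal C(p,1)}\Pr_\theta\big[|\bar\lambda_1-\lambda_1|\ge c\min\{1,\sqrt p/n\}\big]\ge1/4$.*

By (a), uniform Euclidean consistency requires the growth condition of Theorem 2. By (b), no estimator is uniformly root-$n$ consistent when $p/n\to\infty$, even with a single latent variable.

## 5 Discussion

We have established the oracle property for mixed outcomes with a growing number of latent variables, and have shown how far the growth conditions can be relaxed. The results concern new estimators and do not describe the SCAD maximizer. They are statistical results: step (3.2) is a combinatorial search, and we make no claim about computing time.

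The bounds (2.2) exclude pervasive factors as $p$ grows. Together with condition 2, they also limit $\gamma_0$ to $o(n/p)$ nonzero entries. The variance in Theorem 3 is within a constant factor of the information bound, but we have not shown that the bound is attainable when $p(r+1)$ exceeds $n$. The boundary case $p\asymp n$ also remains open.

## Appendix

### A.1 Notation

Positive constants $c$ and $C$ may change between occurrences. They depend only on the constants in the conditions and on the law of $V$. A prime denotes transposition without conjugation, and $\circ$ between matrices is the entrywise product. On $\mathcal T$, the eigenvalues of $\Sigma$ and $I+\rho$ lie in $[c,C]$, so $|\rho_{jk}|\le1-c$.

We use Cauchy's inequalities for holomorphic maps and the following two facts.

(F1) If $f$ is a real, locally Lipschitz function of a standard normal vector, then $\mathrm{var}\,f\le E\|\nabla f\|^2$ and $Ee^{f-Ef}\le Ee^{\pi^2\|\nabla f\|^2/8}$ (Pisier, 1986). In particular, Lipschitz functions are sub-Gaussian.

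(F2) If every row of $Q$ has Euclidean norm at most $C$, then $\|Q\circ Q_1\|_{(k)}\le C\|Q_1\|_{(k)}$ for all $Q_1$ and $k$ (Ando *et al.*, 1987).

### A.2 Conditions

(1) The law of $V$ is fixed, with bounded support and nonsingular covariance. Also $\theta_0\in\mathcal T$, and $\lambda_{j0}\ge1/\kappa$ for $j\in J_0$.

(2) $\delta_n\to0$, $\ \delta_n(n/p)^{1/2}\to\infty$ and $\min_{(j,k)\in\mathcal G_0}|\gamma_{jk0}|/\delta_n\to\infty$. An empty minimum is infinite.

(3) There is a constant $\kappa_1$ with the following property. If $\theta\in\mathcal T$ is no more complex than $\theta_0$ and $\|\eta(\theta)-\eta_0\|_{(1)}\le1/\kappa_1$, then

$$\|\theta-\theta_0\|_\infty\le\kappa_1\|\eta(\theta)-\eta_0\|_{(1)},\qquad\|\theta-\theta_0\|\le\kappa_1\|\eta(\theta)-\eta_0\|.$$

(4) $\mathcal A_0=J_0$ and $h:=\max_j\Pi_{jj}\le\min(1,\omega)/8$. Here $\Pi$ is the orthogonal projector onto the range of $A_0$, and $\omega$ is the smallest positive eigenvalue of $A_0$ (with $\omega=1$ if $A_0=0$).

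Condition 1 gives $\omega\ge c$. Put $P=I-\Pi$. Under condition 4, the diagonal entry in row $j$ of $P\circ P$ exceeds the sum of the other entries by $P_{jj}(2P_{jj}-1)>1/2$. Hence

$$\|(P\circ P)^{-1}\|_{\infty\to\infty}\le2,\qquad P\circ P\succeq I/2. \tag{A.1}$$

### A.3 Lemmas

**Lemma 1** *Let $\Psi(x,y)$ be a holomorphic map between complex Banach spaces, bounded by $C_0$ on the product of the balls of radius $c_0$ about $x_0$ and $y_0$. Suppose that $\Psi(x_0,y_0)=0$ and $\|\{\partial_y\Psi(x_0,y_0)\}^{-1}\|\le C_0$. Then there are $c_1,c_2,C$, depending only on $c_0$ and $C_0$, such that for $\|x-x_0\|<c_1$ the map $\Psi(x,\cdot)$ has exactly one zero $y(x)$ within $c_2$ of $y_0$. This zero is holomorphic in $x$, and $\|y(x)-y_0\|\le C\|x-x_0\|$.*

*Proof.* Cauchy's inequalities bound the first two derivatives of $\Psi$ on the balls of half the radius. Choose $c_2$ small, and then $c_1$. The map $y\mapsto y-\{\partial_y\Psi(x_0,y_0)\}^{-1}\Psi(x,y)$ is then a contraction of the closed $c_2$-ball with constant $1/2$, and it moves $y_0$ by at most $C\|x-x_0\|$. Its iterates are holomorphic in $x$ and converge uniformly. ∎

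In our applications the equations commute with complex conjugation. By uniqueness, real data therefore give real solutions.

**Lemma 2** *Let $\mathbb H$ be a separable complex Hilbert space with an equivalent norm $\|\cdot\|_*\le\|\cdot\|$. Let $T_1,\dots,T_N$ be independent copies of a square-integrable $T\in\mathbb H$ with mean $\mu$. Let $W$ be the circular complex normal element with $E|\ell(W)|^2=E|\ell(T-\mu)|^2$ for all continuous linear $\ell$. Suppose that, for some $s\ge1$,*

$$E|\ell(T-\mu)|^2\le C_0\|\ell\|^2,\qquad E\|W\|_*^2\le C_0s .$$

*Let $F$ be holomorphic with $|F-F(\mu)|\le C_0$ on $\|x-\mu\|_*<c_0$. Fix $\tilde\mu$ with $\|\tilde\mu-\mu\|_*\le c_0/8$, and put*

$$\hat F=\sum_{k=0}^{K}\frac{(N-k)!}{N!}\sum_{i_1<\dots<i_k}F^{(k)}(\tilde\mu)[T_{i_1}-\tilde\mu,\dots,T_{i_k}-\tilde\mu].$$

*There are $c,C$, depending only on $c_0$ and $C_0$, such that $s+K\le cN$ implies*

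$$E|\hat F-F(\mu)-F^{(1)}(\mu)(\bar T-\mu)|^2\le Cs/N^2 .$$

*Proof.* Let $Q$ be the Taylor polynomial of $F$ of degree $K$ at $\tilde\mu$. Let $Q_k$ and $F_k$ be the homogeneous terms of degree $k$ in the expansions of $Q$ and $F$ at $\mu$. Write $\check Q_k$ for the symmetric multilinear form of $Q_k$.

The statistic $\hat F$ is symmetric, is affine in each $T_i$, and equals $Q(x)$ when all $T_i=x$. These properties determine it, so

$$\hat F=\sum_{k=0}^K\binom Nk^{-1}\sum_{i_1<\dots<i_k}\check Q_k(T_{i_1}-\mu,\dots,T_{i_k}-\mu).$$

Terms with different index sets are orthogonal.

Write $W=\sum_jz_jw_j$ with nonrandom $w_j$ and independent standard complex normal $z_j$. The monomials $z^\nu$ are orthogonal, with $E|z^\nu|^2=\nu!$. Consequently

$$E|\check Q_k(T_1-\mu,\dots,T_k-\mu)|^2=\sum_{j_1,\dots,j_k}|\check Q_k(w_{j_1},\dots,w_{j_k})|^2=\frac{E|Q_k(W)|^2}{k!}.$$

The mean squared error in the lemma therefore equals

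$$|Q_0-F_0|^2+\frac{E|(Q_1-F_1)(W)|^2}{N}+\sum_{k=2}^K\frac{(N-k)!}{N!}E|Q_k(W)|^2. \tag{A.2}$$

The function $F-F(\mu)$ is bounded on the ball of radius $7c_0/8$ about $\tilde\mu$. Hence $|Q-F|\le C(2/7)^K\le C/N$ on $\|x-\mu\|_*\le c_0/8$. Cauchy's inequalities give, for $k\ge1$,

$$|(Q_k-F_k)(w)|\le C^kN^{-1}\|w\|_*^k,\qquad |F_k^{(1)}(w)u|\le C^k\|w\|_*^{k-1}\|u\|.$$

The covariance operator of $W$ is bounded and $\|\cdot\|_*\le\|\cdot\|$. Applying (F1) to finite sums and passing to the limit gives $E\|W\|_*^{2k}\le C^k(s+k)^k$. Circularity gives $EF_k(W)=0$. The variance inequality in (F1) then yields

$$E|F_k(W)|^2\le C^kE\|W\|_*^{2k-2}\le C^k(s+k)^{k-1}.$$

Since $(N-k)!/N!\le(2/N)^k$, expression (A.2) is at most

$$\frac C{N^2}\sum_{k=0}^K\Big\{\frac{C(s+K)}N\Big\}^k+\frac C{N^2}\sum_{k=2}^K(s+k)\Big\{\frac{C(s+K)}N\Big\}^{k-2}\le\frac{Cs}{N^2}.\qquad∎$$

We next express the estimating function through a single linear statistic. Let $\mathbb T$ be the complex torus $\{v:|v_i|=2\sup\|V\|_\infty\text{ for all }i\}$ with its uniform probability measure. Put $w_V(v)=\prod_i(1-V_i/v_i)^{-1}$. This function is uniformly bounded, and Cauchy's formula gives $\int_{\mathbb T}fw_V=f(V)$ for entire $f$.

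Let $R_0$ be $R$ evaluated at $a_0$. Let the vector $y$ stack $I(Y_j\le l)-\Phi(t_{jl0}-\zeta_{j0}'V)$ for ordinal outcomes, and $R_{j0}$ and $R_{j0}^2-\sigma_{j0}^2$ for continuous outcomes. Define

$$T=\{w_V,\ y\,w_V,\ M_2(O;\eta_0)\},\qquad\mu=ET=(Ew_V,0,0).$$

For triples $x=(x_0,x_1,x_2)$ of this form, put $\|x\|_{(k)}^2=\|x_0\|_{L^2}^2+\|x_1\|_{L^2}^2+\|x_2\|_{(k)}^2$. The Hilbert norm is the case $k=p$. The statistic $T$ is used only in the proofs.

**Lemma 3** *Under condition 1, the following hold with constants independent of $k$.*

*(a) For linear $\ell$, $E|\ell(T-\mu)|^2\le C\|\ell\|^2$. If $|\ell(\cdot)|\le\|\cdot\|_{(1)}$, then $E|\ell(T-\mu)|^4\le C$. Also $E\|W\|_{(k)}^2\le Cpk$, and $\|\mathbb P_1T-\mu\|_{(1)}=O_p\{(p/n)^{1/2}\}$ for $p\le n$.*

*(b) The derivative of $\eta\mapsto EM(O;\eta)$ at $\eta_0$ has an inverse bounded by $C$ in $\|\cdot\|_{(k)}$. The covariance operator of $M(O;\eta_0)$ is bounded by $C$.*

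*(c) There is a holomorphic map $H$ on $\|x-\mu\|_{(k)}<c$ with $\|H(x)-\eta_0\|_{(k)}\le C\|x-\mu\|_{(k)}$. When $\mathbb QT$ lies in this ball, $H(\mathbb QT)$ is the unique solution near $\eta_0$ of $\mathbb QM(\cdot\,;\eta)=0$.*

*Proof.* (a) Condition on $V$. As in Barber & Kolar (2018), write $U-B_0V=U^*+cU^{**}$, where the two terms are independent and normal, and $U^{**}$ is standard. Let $f=E(R_0\mid U^*,V)$ and $\nu=R_0-f$.

Each $f_j$ is a centered $C$-Lipschitz function of $U_j^*$, because it is either linear or a normal convolution of a bounded function. Given $U^*$, the $\nu_j$ are independent, centered and uniformly sub-Gaussian. By (F1), all unit linear combinations of $f$ and of $R_0$ are uniformly sub-Gaussian. The same argument covers the indicator coordinates of $y$. A unit linear combination of the squared coordinates of $y$ is a normal quadratic form with bounded variance. Thus all unit linear combinations of $y$ have bounded fourth moments.

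Let $Q$ be real and symmetric with zero diagonal. Then

$$R_0'QR_0=f'Qf+2f'Q\nu+\nu'Q\nu .$$

By (F1) and conditional independence, the first two terms have variances at most $CE\|Qf\|^2\le C\|Q\|^2$. Conditional independence gives the same bound for the third term. Since $w_V$ is bounded, this proves the covariance bound.

If $|\ell(\cdot)|\le\|\cdot\|_{(1)}$, then $\ell\{0,0,\mathrm{off}(R_0R_0')\}$ is a quadratic form whose matrix has nuclear norm at most 2. It is a combination, with bounded total weight, of products of two sub-Gaussian variables. This gives the fourth moment bound.

The first two components of $T-\mu$ and of $W$ have mean squared norm $O(p)$. For the third, use a $1/4$-net of the unit sphere with at most $9^p$ points. The normal tail bound gives $E\|W_2\|_{op}^2\le Cp$. Bernstein's inequality for $(u'R_0)^2-E\{(u'R_0)^2\mid V\}$, together with $\|\mathrm{off}(Q)\|_{op}\le2\|Q\|_{op}$, gives the bound for the sample mean.

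(b) and (c). Put $\Delta(v)=m(a,v)-m(a_0,v)$. Then

$$M_1(O;\eta)=Q(a,V)y+f(a,V),$$

$$M_2(O;\eta)=M_2(O;\eta_0)+\mathrm{off}(\Delta\Delta'-R_0\Delta'-\Delta R_0')-\{\mathcal K(\eta,V)-\mathcal K(\eta_0,V)\}.$$

Here $Q$ is block diagonal, and $R_0$ is a bounded linear image of $y$. All coefficients are entire in $v$ and holomorphic in $\eta$ on $\|\eta-\eta_0\|_{(k)}<c$. For such $\eta$ and $v\in\mathbb T$, we have $\|Q\|_{op}\le C$ and $\|f\|+\|\Delta\|\le C\|a-a_0\|$. We claim also that

$$\|\mathcal K(\eta,v)-\mathcal K(\eta_0,v)\|_{(k)}\le C\|\eta-\eta_0\|_{(k)}. \tag{A.3}$$

First change $\rho_0$ to $\rho$ with $a_0$ fixed. Entry $(i,j)$ changes by

$$(\rho_{ij}-\rho_{ij0})\{g_ig_j+O(|\rho_{ij}|+|\rho_{ij0}|)\}.$$

Multiplication by $g_ig_j$ is multiplication on both sides by a bounded diagonal matrix. The remainder is covered by (F2), since the rows of $\rho$ and $\rho_0$ have bounded norms. Next change $a_0$ to $a$. Entry $(i,j)$ changes by at most $C|\rho_{ij}|(\|a_i-a_{i0}\|+\|a_j-a_{j0}\|)$, so this change has Frobenius norm at most $C\|a-a_0\|$. This proves (A.3).

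In the two expressions for $M$, replace $M_2(O;\eta_0)$ by $x_2$. Replace each term of the form $F(V)$ by $\int_{\mathbb T}Fx_0$, and each term of the form $F(V)y$ by $\int_{\mathbb T}Fx_1$. This defines a holomorphic map $\Psi(x,\eta)$, linear in $x$, with

$$\Psi(T,\eta)=M(O;\eta),\qquad\|\Psi(x,\eta)\|_{(k)}\le C\|x\|_{(k)} .$$

Taking $k=p$ gives the covariance bound in (b).

The derivative $-\partial_\eta\Psi(\mu,\eta_0)$ is bounded and block triangular in $(a,\rho)$. Its $a$-block is itself block diagonal. An ordinal outcome contributes

$$\sum_lE\{\phi(t_{jl0}-\zeta_{j0}'V)(-V',1_l')'(-V',1_l')\},$$

and a continuous outcome contributes $E\{(V',1)'(V',1)\}$ and $2\sigma_{j0}$. All of these are at least $cI$.

The $\rho$-block is entrywise multiplication by $\bar g_{ij}=Eg_{ij}(a_{i0},a_{j0},\rho_{ij0},V)\ge c$, and

$$1/\bar g_{ij}=1/E(g_ig_j)+O(|\rho_{ij0}|).$$

The remainder is again covered by (F2). There are boundedly many pairs of outcome types. For each pair, $1/E(g_ig_j)$ is a fixed smooth function of $(a_{i0},a_{j0})$, evaluated on a fixed compact set. Extend it to a smooth function of compact support. Its Fourier transform is integrable. The corresponding entrywise multiplier is therefore an integral, of bounded total weight, of maps $Q\mapsto Q_1QQ_2$ with $Q_1,Q_2$ diagonal contractions. It is thus bounded in every $\|\cdot\|_{(k)}$.

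This proves (b), and Lemma 1 gives (c). By uniqueness, the maps $H$ for different $k$ agree where both are defined. ∎

**Lemma 4** *Let $f_\theta(\cdot\mid v)$ be the conditional density of $Y$. Fix $\theta_1\in\mathcal T$ and $v$ in the support of $V$. The ratio $f_\theta/f_{\theta_1}$ extends holomorphically to the complex ball $\|\theta-\theta_1\|<c$, as a map into $L^8\{f_{\theta_1}(\cdot\mid v)\}$ with norm at most $C$.*

*Proof.* Absorb the intercepts into $U$. Let $\nu$ be its conditional mean, $\Omega=\Sigma^{-1}$ and $\epsilon=\|\theta-\theta_1\|$. By (2.2), the changes in $\nu$, $\Sigma$ and $\Omega$ have Euclidean or Frobenius norm at most $C\epsilon$.

Choose a smooth $\chi$ supported in $(-1/\kappa,1/\kappa)$ with $\chi(0)=1$. Let $c^1_{j,l}$ be the thresholds of $\theta_1$. For ordinal $j$ put

$$h_j(u_j)=\sum_l(c_{j,l}-c^1_{j,l})\chi(u_j-c^1_{j,l}),$$

and put $h_j=0$ otherwise. Then $|h_j|,|\dot h_j|,|\ddot h_j|\le\epsilon_j$ for constants with $\sum_j\epsilon_j^2\le C\epsilon^2$.

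For real $\theta$, the map $u\mapsto u+h(u)$ is increasing in each coordinate and carries the thresholds of $\theta_1$ to those of $\theta$. A change of variables gives $f_\theta/f_{\theta_1}=E_{\theta_1}(e^{\ell}\mid Y,V=v)$. With $x=U-\nu_1$ and $g=h(U)-\nu+\nu_1$, the exponent is

$$\ell=\sum_j\log(1+\dot h_j)-\tfrac12\log\det(\Sigma\Omega_1)-\tfrac12x'(\Omega-\Omega_1)x-x'\Omega g-\tfrac12g'\Omega g .$$

This expression is holomorphic in $\theta$, with the logarithms defined by their power series. It remains to bound $E|e^\ell|^8$.

Normal integration by parts gives $E(x'\Omega_1g)=E\sum_j\dot h_j$. Also

$$\log\det(\Sigma\Omega_1)+\mathrm{tr}\{(\Omega-\Omega_1)\Sigma_1\}=O(\epsilon^2).$$

The first-order terms of $E\ell$ thus cancel. Since $\|g\|\le C\epsilon$, we obtain $|E\ell|\le C\epsilon^2$. Differentiation gives

$$\|\nabla_x\ell\|\le C\epsilon+\|(\Omega-\Omega_1)x\|+\|\mathrm{diag}(\epsilon_j)\Omega x\|.$$

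Both matrices have Frobenius norm at most $C\epsilon$. For small $\epsilon$, (F1) therefore gives $Ee^{8\,\mathrm{Re}\,\ell}\le C$. A pointwise holomorphic family that is bounded in $L^8$ is holomorphic in $L^8$. Conditional expectation preserves both properties. ∎

From now on, derivatives in $\theta$ are taken within the true pattern. By (2.2), the maps $\eta(\theta)$ and $A(\theta)$ are holomorphic and $C$-Lipschitz, in Euclidean and Frobenius norms, on a complex ball of radius $c$ about $\theta_0$. Condition 3, applied along lines through $\theta_0$, gives

$$\|\dot\eta(\theta_0)u\|\ge c\|u\|. \tag{A.4}$$

**Lemma 5** *Under conditions 1 and 3, $cI\preceq I_0\preceq CI$ and $I_{\theta_0}(v)\preceq CI$. If $\theta\in\mathcal T$ has the true pattern and $\|\theta-\theta_0\|\le c$, then for unit $u$ and all $v$ in the support of $V$,*

$$\big[E\{(u'S_\theta-u'S_{\theta_0})^2\mid V=v\}\big]^{1/2}+\|I_\theta(v)-I_{\theta_0}(v)\|_{op}\le C\|\theta-\theta_0\|.$$

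*Proof.* By Lemma 4 and Cauchy's inequality, $u'S_\theta$ has a bounded conditional eighth moment under $\theta$. This gives the upper bounds.

Differentiating $E_\theta M\{O;\eta(\theta)\}=0$ at $\theta_0$ gives

$$E\{M(O;\eta_0)\,u'S_{\theta_0}\}=-\{\partial_\eta EM(O;\eta_0)\}\dot\eta(\theta_0)u .$$

By Lemma 3(b) with $k=p$, the left side has norm at most $C(u'I_0u)^{1/2}$. By the same lemma and (A.4), the right side has norm at least $c$. This gives the lower bound.

Let $\Lambda_\theta=f_\theta/f_{\theta_0}$, and let $\partial_u$ be the directional derivative. Then

$$u'S_\theta-u'S_{\theta_0}=(\partial_u\Lambda_\theta-\partial_u\Lambda_{\theta_0})+u'S_\theta(1-\Lambda_\theta).$$

By Lemma 4, both $\partial_u\Lambda_\theta-\partial_u\Lambda_{\theta_0}$ and $1-\Lambda_\theta$ have conditional $L^8$ norm at most $C\|\theta-\theta_0\|$. Lemma 4 at $\theta$ gives

$$E\{(u'S_\theta)^4\mid v\}=E_\theta\{(u'S_\theta)^4f_{\theta_0}/f_\theta\mid v\}\le C .$$

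Hölder's inequality now proves the bound for the score. The bound for the information follows from $u'I_\theta(v)u=E(u'S_\theta\,\partial_u\Lambda_\theta\mid v)$. ∎

### A.4 Proofs of the main results

**Proof of Proposition 1.** (a) The law depends smoothly on $\theta$ through $\eta$ alone, so nonsingularity of $I_0$ makes $\dot\eta(\theta_0)$ injective. The inequalities of condition 3 then hold near $\theta_0$ within its pattern.

Take any sequence in $\mathcal T$, no more complex than $\theta_0$, whose reduced forms tend to $\eta_0$. Pass to a convergent subsequence, and reset the inactive loading columns of its limit. The result has the true law and no greater complexity, so it is $\theta_0$. The patterns in the subsequence eventually contain the true pattern and hence equal it. No resetting was therefore needed, and the subsequence tends to $\theta_0$ within its pattern. Condition 3 follows by contradiction.

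(b) Let $\theta\in\mathcal T$ be no more complex than $\theta_0$. Put $\epsilon=\|\eta(\theta)-\eta_0\|_{(1)}$, assumed small, and $\epsilon_2=\|\eta(\theta)-\eta_0\|$. The matrix $A=A(\theta)$ is positive semidefinite with rank at most $r$. Write

$$A-A_0=\rho-\rho_0+\mathrm{diag}(x).$$

Let $x_+=\max(0,\max_jx_j)\le1$, $\ x_-=\max(0,-\min_jx_j)$ and $\omega_1=\min(1,\omega)$.

*Step 1: the operator norm.* If $x_j=-x_-<0$, then

$$0\le(PAP)_{jj}\le\epsilon P_{jj}-x_-P_{jj}^2+x_+P_{jj}(1-P_{jj}).$$

Hence $x_-\le2\epsilon+2hx_+\le2\epsilon+\omega_1x_+/4$. If $x_j=x_+>0$, then

$$A\succeq\omega_1x_+(\Pi+1_j1_j')-(x_-+\epsilon)I .$$

The $(r+1)$th eigenvalue of $\Pi+1_j1_j'$ is $1-\Pi_{jj}^{1/2}\ge1/2$, and that of $A$ is zero. Hence $\omega_1x_+/2\le x_-+\epsilon$. The two inequalities give $\|x\|_\infty\le C\epsilon$, so $\|A-A_0\|_{op}\le C\epsilon$.

*Step 2: the Frobenius norm.* The compression of $A$ to the range of $\Pi$ has a bounded inverse. Its Schur complement vanishes, because $A$ has rank at most $r$. Since $PA=P(A-A_0)$, it follows that $\|P(A-A_0)P\|\le C\epsilon\|A-A_0\|$. By (A.1),

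$$\|x\|/\sqrt2\le\|P\,\mathrm{diag}(x)P\|\le\epsilon_2+C\epsilon(\epsilon_2+\|x\|).$$

Thus $\|A-A_0\|\le C\epsilon_2$.

*Step 3: the scales.* For ordinal outcomes, $\sigma_j=(1-A_{jj})^{-1/2}$. It follows that the scales, $\beta$, the $\psi_j$, the intercepts and the thresholds obey both required bounds. Moreover,

$$\|L-L_0\|_{op}\le C\epsilon,\qquad\|L-L_0\|\le C\epsilon_2,\qquad\|\Gamma-\Gamma_0\|\le C\epsilon,$$

where the last inequality uses $\|\Gamma_0\|\le C$.

*Step 4: the triangular factors.* Consider

$$\alpha_0^{-1}(L-L_0)(\alpha')^{-1}=(\Sigma_e-\Sigma_{e0})+\alpha_0^{-1}(\alpha-\alpha_0)\Sigma_e-\Sigma_{e0}(\alpha^{-1}\alpha_0-I)' .$$

The three terms are diagonal, strictly lower triangular and strictly upper triangular. Each therefore has column norms at most $C\epsilon$ and Frobenius norm at most $C\epsilon_2$.

The first term gives the bounds for the $\lambda_j$ and shows that $J\supseteq J_0$. Comparing complexities gives $J=\mathcal A=J_0$. The second term then gives the bounds for $\alpha$. Finally, let $\Sigma_{e0}^+$ be the Moore–Penrose inverse. Because $\mathcal A_0=J_0$,

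$$\gamma-\gamma_0=\alpha^{-1}(\Gamma-\Gamma_0)+\{(\alpha^{-1}\alpha_0-I)\Sigma_{e0}\}\Sigma_{e0}^+\gamma_0 .$$

The third term bounds the row norms and the Frobenius norm of the matrix in braces. This gives both bounds for $\gamma$. ∎

**Proof of Theorem 1.** By Lemma 3 and uniqueness in (3.1), $\tilde\eta=H(\mathbb P_1T)$ with probability tending to one, and $\|\tilde\eta-\eta_0\|_{(1)}=O_p\{(p/n)^{1/2}\}$. Hence $\theta_0$ satisfies (3.2) with probability tending to one.

On that event, $\tilde\theta$ is no more complex than $\theta_0$, and condition 3 gives $\|\tilde\theta-\theta_0\|_\infty\le2\kappa_1\delta_n$. By conditions 1 and 2, the pattern of $\tilde\theta$ contains the true pattern, and so equals it. Thus $\theta_0$ also has least complexity, and $\|\eta(\tilde\theta)-\eta_0\|_{(1)}=O_p\{(p/n)^{1/2}\}$. This gives the first rate.

Put $Q=\rho(\tilde\theta)-\rho_0$. For a diagonal matrix $Q_1$, the sum $Q+Q_1=A(\tilde\theta)-A_0$ has rank at most $2r$. By Weyl's inequality, at most $2r$ entries of $Q_1$ exceed $\|Q\|_{op}$ in absolute value. Set these entries to zero to obtain $Q_2$. Then $Q+Q_2$ has rank at most $4r$ and operator norm at most $2\|Q\|_{op}$. Since $Q$ has zero diagonal,

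$$\|Q\|\le\|Q+Q_2\|\le4\sqrt r\,\|Q\|_{op}.$$

Condition 3 now gives the second rate. ∎

**Proof of Theorem 2.** The eigenvalue bounds are in Lemma 5, and (a) follows from Theorem 1. Fix one rotation of the folds and identify $\theta$ with its free coordinates.

We have $E\|\mathbb P_3I_{\theta_0}-I_0\|^2\le CD/N$. Together with Theorem 1 and Lemmas 3 and 5, this gives

$$\|\mathbb P_1T-\mu\|_{(r+1)}+\|\tilde\theta-\theta_0\|+\|\tilde I-I_0\|_{op}=O_p\{(s/n)^{1/2}\}.$$

Let $\mathcal E$ be the event that $\tilde\eta=H(\mathbb P_1T)$, the pattern is correct, and this sum is at most $C_1(s/n)^{1/2}$. For large $n$, its probability is as close to one as desired if $C_1$ is large. It depends only on the first fold and on the covariates of the third. We work on $\mathcal E$ and let constants depend on $C_1$.

*Step 1: the map $\pi$.* For unit $u$, the $\rho$-component of $\dot\eta(\tilde\theta)u$ is the off-diagonal part of $\partial_uA(\tilde\theta)$. This derivative has rank at most $2r$ and Frobenius norm at most $C$. Von Neumann's trace inequality gives

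$$\|\dot\eta(\tilde\theta)'(\eta-\eta_0)\|\le C\|\eta-\eta_0\|_{(r+1)}.$$

By (A.4) and Cauchy's inequality, $\dot\eta(\tilde\theta)'\dot\eta(\theta_0)$ has a bounded inverse. Apply Lemma 1 to (3.5) at $(\eta_0,\theta_0)$. It gives a holomorphic solution on $\|\eta-\eta_0\|_{(r+1)}<c$, lying within $C\|\eta-\eta_0\|_{(r+1)}$ of $\theta_0$. Near $\tilde\eta$ this is the solution nearest to $\tilde\theta$, because any other solution is at distance at least $c$ from $\theta_0$. It therefore extends $\pi$, and $\pi(\eta_0)=\theta_0$.

*Step 2: estimation of $G(\theta_0)$.* By Lemma 4 at $\tilde\theta$, the map $G-G(\tilde\theta)$ is holomorphic and bounded on a ball of radius $c$. Its derivative at $\tilde\theta$ is $I-\tilde I^{-1}\tilde I=0$. Its derivative at $\theta_0$ therefore has norm at most $C(s/n)^{1/2}$.

Condition on the first and third folds, and put $F=u'G\circ\pi\circ H$. By Lemma 3, the hypotheses of Lemma 2 hold with $\|\cdot\|_*=\|\cdot\|_{(r+1)}$ and $\tilde\mu=\mathbb P_1T$. The statistic $\hat F$ equals $u'\mathcal D(G\circ\pi)$. Also $F(\mu)=u'G(\theta_0)$ and $\|F^{(1)}(\mu)\|\le C(s/n)^{1/2}$. Both the linear term and the remainder in Lemma 2 thus have mean square at most $Cs/n^2$. Hence

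$$E\big([u'\{\mathcal D(G\circ\pi)-G(\theta_0)\}]^2;\ \mathcal E\big)\le Cs/n^2 .$$

*Step 3: expansion of $G(\theta_0)$.* Put $f=u'\tilde I^{-1}S_{\tilde\theta}-u'I_0^{-1}S_{\theta_0}$. By (3.4),

$$u'\{G(\theta_0)-\theta_0-I_0^{-1}\mathbb P_3S_{\theta_0}\}=\mathbb P_3\{f-E(f\mid V)\}.$$

Given the first fold and the covariates of the third, the summands are independent and centered. By Lemma 5, their variances are at most $Cs/n$. Combining this with Step 2 gives, uniformly in unit $u$,

$$E\big([u'\{\mathcal D(G\circ\pi)-\theta_0-I_0^{-1}\mathbb P_3S_{\theta_0}\}]^2;\ \mathcal E\big)\le Cs/n^2. \tag{A.5}$$

Averaging over the rotations gives the expansion in (c). Its summands have variance at least $c$ and bounded eighth moments, so Lyapunov's theorem gives the normal limit. We may replace $I_0$ by $\tilde I$ because $\|\tilde I-I_0\|_{op}=o_p(1)$. Summing (A.5) over an orthonormal basis gives $\|\hat\theta-\theta_0\|^2=O_p(D/n+Ds/n^2)$, which proves (b). ∎

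**Proof of Theorem 3.** Proposition 1(b) and Theorem 1 give sparsity. Step 1 in the proof of Proposition 1 also gives $\|A(\tilde\theta)-A_0\|_{op}=o_p(1)$.

On an operator-norm ball of radius $c$ about $A_0$, the map $\mathcal R$ has the bounded holomorphic extension

$$\mathcal R(Q)=\frac1{2\pi\mathrm i}\oint_{|z|=\omega/2}z(zI-Q)^{-1}dz .$$

It vanishes at $A_0$, and its derivative there is $Q\mapsto PQP$. The derivative of (3.6) in $\tau$ is therefore $P\circ P$. By (A.1) and Lemma 1, equation (3.6) has a holomorphic solution on $\|\rho-\rho_0\|_{op}<c$ with

$$\|\tau-\mathrm{diag}\,A_0\|_\infty\le C\|\rho-\rho_0\|_{op}.$$

By local uniqueness, this is the solution chosen in Section 3.4 with probability tending to one.

On $\|\eta-\eta_0\|_{(1)}<c$, the reconstructed $\Xi$ and $L$ are within $C\|\eta-\eta_0\|_{(1)}$ of their true values in operator norm. Also $\|\Gamma\|\le C$. For a parameter with the true pattern and $E$ as in (3.7),

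$$L_{EE}=\alpha_{EE}(\Sigma_e)_{EE}\alpha_{EE}',\qquad L_{kE}L_{EE}^{-1}=\alpha_{kE}\alpha_{EE}^{-1},\qquad\Gamma_E=\alpha_{EE}\gamma_E .$$

These identities verify (3.7), so $\Theta\{\eta(\theta)\}=\theta_{(1)}$ near $\theta_0$.

The matrix $\alpha_{EE}^{-1}$ is a submatrix of $\alpha^{-1}$, because $\alpha$ is triangular and its inactive columns are unit vectors. Hence $(L_0)_{EE}\succeq cI$. Since also $\lambda_{j0}\ge1/\kappa$ on $J_0$, every coordinate $\Theta_i$ is holomorphic and bounded by $C$ on $\|\eta-\eta_0\|_{(1)}<c$.

Apply Lemma 2 to $F=\Theta_i\circ H$, with $\|\cdot\|_*=\|\cdot\|_{(1)}$ and with $p$ in place of $s$. Averaging over the rotations gives the stated expansion, with $\varphi=F^{(1)}(\mu)(T-\mu)$. By Lemma 3(a), $E\varphi^4\le C$.

Differentiating $F(E_\theta T)=\theta_i$ in $\theta_i$ gives $E(\varphi\,1_i'S_{\theta_0})=1$. Hence $E\varphi^2\ge c$, and Lyapunov's theorem applies.

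The first derivatives in (3.3) are $F^{(1)}(\tilde\mu)(T_l-\tilde\mu)$, with $\tilde\mu=\mathbb P_1T$. Apart from a common shift, they differ from $\varphi(O_l)$ by $\{F^{(1)}(\tilde\mu)-F^{(1)}(\mu)\}(T_l-\mu)$. This difference has conditional variance $O_p(p/n)$, so the variance estimator is consistent. ∎

**Proof of Theorem 4.** Unless stated otherwise, take $\beta=0$, $\gamma=0$, $b_j=0$, $\psi_j=1$ and $c_{j,l}=l$.

(a) Let $J=\{16i-15:1\le i\le r\}$. For $j\in J$, take $\lambda_j=1$, with unit loadings in rows $j,\dots,j+15$ and zero loadings elsewhere. If $r\ge1$, then $\omega=8$ and $h=1/16$.

For each of the last $\lfloor p/2\rfloor$ outcomes, perturb its $r$ active loadings and its location. A location shift changes the intercept, or all thresholds equally. The perturbation has dimension $D_1=\lfloor p/2\rfloor(r+1)\ge16$. On a Euclidean ball of radius $\epsilon\le c$, the parameter stays in $\mathcal C(p,r)$.

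This ball contains $2^{D_1}$ points at mutual distance at least $\epsilon/2$. The outcomes are a fixed function of the shifted normal vectors, so the pairwise Kullback–Leibler divergences of the samples are at most $Cn\epsilon^2$. By Fano's inequality, at one of these points the error is at least $\epsilon/4$ with probability at least

$$1-\frac{Cn\epsilon^2+\log2}{D_1\log2}.$$

Take $\epsilon=c\min\{1,(D_1/n)^{1/2}\}$.

(b) Let $J=\{1\}$ and $\lambda_1\in\{1,1+\epsilon\}$, with $\epsilon\le1/2$. If outcome 1 is continuous, take $\psi_1=2-\lambda_1$. If it is ordinal, take $c_{1,l}=l\sigma_1$. Under both hypotheses, $Y_1$ is then the same function of $U_1/\sigma_1$. The correlation $z$ between $U_1$ and $\xi_1$ satisfies $z^2\in[1/2,3/4]$, and it differs by at most $C\epsilon$ between the hypotheses.

Give $\alpha_{j1}\lambda_1^{1/2}$, $j\ge2$, independent $N\{0,16/(p-1)\}$ priors. Their sum of squares tends to 16 and their maximum tends to zero. The parameter therefore lies in $\mathcal C(p,1)$ with prior probability tending to one as $p\to\infty$.

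Let $x\in\mathbb R^n$ hold the values of $U_1/\sigma_1$. The vector of standardized factor values is $f_z=zx+(1-z^2)^{1/2}g$, where $x$ and $g$ are independent standard normal vectors. Reveal $x$, $g$ and all the other underlying variables. Under the prior mixture and given $(x,g)$, the $p-1$ remaining columns are independent, each with law

$$N\{0,\ I+16f_zf_z'/(p-1)\}.$$

For centered normal laws whose covariances are at least $I$, the divergence is at most half the squared Frobenius distance between the covariances. The divergence between the two mixtures is therefore at most

$$Cp^{-1}E\|f_{z_0}f_{z_0}'-f_{z_1}f_{z_1}'\|^2\le Cn^2\epsilon^2/p .$$

Take $\epsilon=c\min(1,\sqrt p/n)$. By Pinsker's inequality, the total variation distance is at most $1/4$. Under one of the two mixtures, the error is then at least $\epsilon/2$ with probability at least $3/8$. Removing the vanishing prior mass outside $\mathcal C(p,1)$ completes the proof. ∎
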